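\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Opt}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\fav}{fav}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\code}{code}

\begin{document}

\title{Democratic Forking with Many Alternatives:\\ Stability through Friction and Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Democratic Forking with Many Alternatives}
\institute{}
\maketitle

\begin{abstract}
In a forking problem, agents are divided among alternatives. Each agent ranks pairs consisting of an alternative and a community size, and at any fixed alternative she prefers a larger community. With three or more alternatives there may be no stable assignment.
We ask how far stability must be relaxed when nothing else is assumed about the preferences or the number of alternatives. Under \emph{friction} $c$, agents who consider moving divide the size of their destination by $c$.
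We prove that the least friction that guarantees a stable assignment for $n$ agents lies between $\Omega((\log n)^{1/6})$ and $O(\log^2 n)$.
Our main result is that randomization removes the dependence on $n$. For every $\varepsilon>0$ there is a constant friction at which every forking problem has a lottery over individually rational assignments with the following property: any joint move proposed before the draw benefits, in expectation, at most an $\varepsilon$ fraction of its participants.
\end{abstract}

\section{Introduction}

A community that cannot agree on a protocol, a platform or a code base has the option of splitting. Its members then face a trade-off between the alternative they like and the number of people they share it with. A procedure for dividing such a community should produce a division that lasts: no group should want to leave for another community or to start one of its own.

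Abramowitz, Elkind, Grossi, Shapiro and Talmon~\cite{forking} formalized this as the \emph{forking problem}. They proved that a stable assignment always exists when there are two alternatives. They also showed that existence fails with three, and is NP-complete to decide in general. Yet the alternatives open to a dissatisfied group are rarely limited to two, since every amendment to a protocol is a possible fork. It is therefore important to know what can be guaranteed when the number of alternatives is unlimited.

Two answers are conceivable. Instability might arise only from close calls, so that a mild reluctance to move removes it. Or there might be communities in which every assignment is upset by a group far larger than it needs to be. To tell these apart we introduce \emph{friction}: agents who consider a move evaluate their destination as if only a $1/c$ fraction of its prospective members will be there. Friction $1$ is ordinary stability, and friction $n$ trivially suffices for $n$ agents. The notion uses only the ordinal preferences of the original model.

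We show that, for a single assignment, the friction needed in the worst case grows polylogarithmically with $n$. For a lottery over assignments, and proposals made before the draw, a constant is enough. Both positive results hold for all monotonic preferences and any number of alternatives.

\subsubsection*{Related Work}

Our results connect the theory of group formation with recent work on committee selection.

\subsubsection*{Group formation}
Forking problems are group formation games with positive externalities. Konishi, Le Breton and Weber~\cite{klw} showed that such games can lack pure equilibria, and gave sufficient conditions for existence. Stable coalition structures are also known to exist on structured preference domains~\cite{demange,greenberg}, and approximate cores exist in large replica games~\cite{wooders}. Non-existence and hardness results are known for group activity selection~\cite{darmann} and for college admissions with lower quotas~\cite{biro}. We are not aware of a published guarantee like ours for unrestricted monotonic preferences.

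\subsubsection*{Committee selection}
The closest positive results concern committees. Cheng et al.~\cite{cheng} introduced stable lotteries over committees, and Jiang, Munagala and Wang~\cite{jmw} proved that a $32$-approximately stable committee always exists. A committee has to meet one global budget, and each voter benefits from all of its members. In a forking problem each community has to be filled separately, and an agent who helps to fill one gives up all the others. Theorem~\ref{thm:lower} shows that the constant of~\cite{jmw} has no counterpart for stable assignments.

\subsubsection*{Techniques}
Our upper bound for assignments combines the theorem of~\cite{jmw} with the logarithmic method of Bentley and Saxe~\cite{bentley}. The lower bound uses a digraph with no short cycles in which every small set of vertices has a common out-neighbor. Such digraphs were shown to exist by Anbalagan et al.~\cite{anbalagan}. We need an explicit one, which we compress with Reed--Solomon codes~\cite{reed} and analyze with a theorem of Aharoni et al.~\cite{abcgz}. Our lottery starts from a fixed point in the spirit of fractional stable matchings~\cite{fleiner} and ordinal Lindahl equilibria~\cite{song}. We round it by sampling and discarding according to size, an idea familiar from packing problems~\cite{bansal}. The main new step there is Lemma~\ref{lem:hit}, an exponential bound that survives the discarding.

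\subsubsection*{Outline and Contributions}

Section~\ref{sec:model} presents the model. Sections~\ref{sec:upper} and~\ref{sec:lower} treat single assignments, Section~\ref{sec:lottery} treats lotteries, and Section~\ref{sec:conclusions} lists open questions. We prove the following for monotonic preferences.
\begin{itemize}
\item Every forking problem with $n$ agents has an assignment that is stable under friction $O(\log^2 n)$ (Theorem~\ref{thm:upper}).
\item Some forking problems require friction $\Omega((\log n)^{1/6})$ (Theorem~\ref{thm:lower}). The number of alternatives in these problems is superpolynomial in $n$.
\item Under friction $O(\varepsilon^{-2}\log(2/\varepsilon))$, every forking problem has a lottery in which each proposal, fixed before the draw, benefits at most an $\varepsilon$ fraction of its members in expectation (Theorem~\ref{thm:lottery}). No agent is ever worse off than she would be alone.
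\end{itemize}

\section{Formal Model}\label{sec:model}

\subsubsection*{Setting}
There is a set $V$ of $n\ge2$ agents and a finite set $\A$ of alternatives. We write $[n]=\{1,\dots,n\}$. An \emph{option} is a pair $x=(S,k)$ in $\Opt=\A\times[n]$. It stands for membership in a community of $k$ agents at alternative $S$, and its \emph{size} is $|x|=k$.

\subsubsection*{Agent Preferences}
Each agent $i$ has a strict total order $\succ_i$ on $\Opt$. The order is \emph{monotonic}: $(S,k)\succ_i(S,k')$ whenever $k>k'$. The agents, alternatives and orders form a \emph{forking problem}.

Our examples use \emph{threshold preferences}. These are given by a list of distinct alternatives with thresholds, $(S_1,t_1),\dots,(S_r,t_r)$. The agent ranks the options $(S_1,k)$ with $k\ge t_1$ first, then the options $(S_2,k)$ with $k\ge t_2$, and so on, with larger sizes first within each group. We call these options \emph{listed}. All other options come last, in any monotonic order.

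\subsubsection*{Assignments}
An \emph{assignment} is a map $f:V\to\A$. We write $n_S=|f^{-1}(S)|$. The \emph{outcome} of agent $i$ is $(f(i),n_{f(i)})$. The assignment is \emph{individually rational} if no agent prefers an option of size $1$ to her outcome. A \emph{lottery} is a probability distribution over assignments.

\section{Stability under Friction}\label{sec:upper}

A \emph{proposal} is a pair $(T,S)$, where $T$ is a nonempty set of agents and $S$ is the alternative at which they plan to gather.

\begin{definition}[$c$-Stability]
Let $c\ge1$. Given an assignment $f$, an agent $i\in T$ \emph{$c$-gains} from the proposal $(T,S)$ if she prefers
\[
\bigl(S,\ \lceil\, |f^{-1}(S)\cup T|/c\,\rceil\bigr)
\]
to her outcome. The assignment is \emph{$c$-stable} if there is no proposal from which all members $c$-gain.
\end{definition}

A $c$-stable assignment is individually rational, and it is $c'$-stable for all $c'\ge c$. As observed in~\cite[Section~5]{forking}, a profitable joint deviation can always be reduced to one with a single destination. Hence $1$-stability is the stability notion of~\cite{forking}.

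\begin{example}
Take three agents and alternatives $A_1,A_2,A_3$, with indices modulo $3$. Agent $i$ has the list $(A_{i+1},2),(A_i,1)$. In a $1$-stable assignment all outcomes must be listed. If each agent $i$ is at $A_i$, then agent $1$ gains by moving to $A_2$. Otherwise some agents $i$ and $i+1$ are together at $A_{i+1}$, and agent $i+1$ gains by joining the third agent at $A_{i+2}$. So no assignment is $1$-stable. The first assignment is $2$-stable, because reaching size $2$ under friction $2$ takes all three agents, and one of them does not list the destination.
\end{example}

\subsection{Promises}

A \emph{promise vector} $q\in[n]^\A$ announces a size for each alternative. Its cost is $\cost(q)=\sum_S(q_S-1)$. We write $\fav_i(q)$ for the best option of agent $i$ among the options $(S,q_S)$. We shall use the following result.

\begin{lemma}[{Jiang, Munagala and Wang~\cite[Theorem 1]{jmw}}]\label{lem:jmw}
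Consider finitely many candidates with positive weights, and $N$ voters. Each voter has a weak order on sets of candidates in which supersets are weakly preferred. For every $B>0$ there is a set $W$ of total weight at most $B$ such that each nonempty set, of total weight $B'$, is strictly preferred to $W$ by fewer than $32NB'/B$ voters.
\end{lemma}

\begin{lemma}\label{lem:promise}
For every nonempty $U\subseteq V$ and every $D\ge1$ there is a promise vector $q$ with $\cost(q)\le33|U|/D$ such that
\[
|\{i\in U: x\succeq_i\fav_i(q)\}|\le 2D|x|\qquad\text{for all }x\in\Opt .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:jmw} with the options as candidates, their sizes as weights, and $B=32|U|/D$. The voters are the agents in $U$. They compare sets by their best elements and rank the empty set last. We obtain a set $W$ such that each option $x$ is preferred to all of $W$ by fewer than $D|x|$ agents of $U$.

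Let $k_S$ be the largest size of an option at $S$ in $W$, or $1$ if there is none. Let $a_S$ be the number of agents in $U$ whose best element of $W$ is at $S$. Put $q_S=\max\{k_S,\lceil a_S/D\rceil\}$. Then $\cost(q)\le B+|U|/D=33|U|/D$.

Suppose that $x=(S,k)\succeq_i\fav_i(q)$. Then $k\ge q_S$, and $i$ weakly prefers $x$ to every element of $W$. Either she strictly prefers $x$ to all of $W$, which holds for fewer than $Dk$ agents, or $x$ is her best element of $W$, which holds for at most $a_S\le Dq_S\le Dk$ agents.
\qed\end{proof}

\subsection{Finding Stable Assignments}

The promises of Lemma~\ref{lem:promise} need not be kept, since an alternative may attract fewer agents than announced. Algorithm~\ref{alg} withdraws such promises and makes new ones for the agents affected. It processes these agents in dyadic blocks, so that only $O(\log n)$ applications of the lemma matter at the end.

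\begin{algorithm}[t]
\caption{Assignment Rule with Polylogarithmic Friction}\label{alg}
\begin{algorithmic}
\STATE $L\gets\lfloor\log_2n\rfloor+2$, \ $D\gets66L$, \ $p\gets(1,\dots,1)$, \ $Q\gets V$, \ $\tau\gets0$
\WHILE{$Q\neq\emptyset$}
  \STATE $\tau\gets\tau+1$; remove an agent from $Q$ and call her $i_\tau$
  \STATE $U_\tau\gets\{i_{\tau-2^r+1},\dots,i_\tau\}$, where $2^r$ is the largest power of two dividing $\tau$
  \STATE $q^\tau\gets$ a promise vector given by Lemma~\ref{lem:promise} for $U_\tau$ and $D$
  \STATE $p_S\gets\max\{p_S,q^\tau_S\}$ for all $S$
  \WHILE{some $S$ has $p_S\ge2$ and $|\{i\in V:\fav_i(p)=(S,p_S)\}|<p_S$}
    \STATE add all agents with $\fav_i(p)=(S,p_S)$ to $Q$, then reset $p_S\gets1$
  \ENDWHILE
\ENDWHILE
\STATE assign each agent $i$ to the alternative of $\fav_i(p)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Every forking problem with $n$ agents has a $c$-stable assignment for $c=264(\log_2n+2)^2$. Algorithm~\ref{alg} finds one with at most $2n$ applications of Lemma~\ref{lem:promise}.
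\end{theorem}

\begin{proof}
We first bound the number of rounds. Let $\tau\le2n$, so that $\tau<2^L$. For each $r<L$ at most $\tau/2^r$ numbers in $[\tau]$ are divisible by $2^r$, and hence $|U_1|+\dots+|U_\tau|\le L\tau$. During the first $\tau$ rounds, the increases of $\cost(p)$ therefore total at most $33L\tau/D=\tau/2$. A reset of $S$ lowers $\cost(p)$ by $p_S-1\ge1$ and adds at most $p_S-1$ agents to $Q$. Thus the inner loop terminates, and after round $\tau$ we have $|Q|\le n+\tau/2-\tau$. The algorithm stops after some round $\tau^*\le2n$.

The binary expansion of $\tau^*$ partitions $[\tau^*]$ into at most $L$ blocks. Each has the form $\{\tau-2^r+1,\dots,\tau\}$, where $2^r$ is the largest power of two dividing $\tau$. Consider an agent $i$, and let $\tau$ be the end of the block containing the round in which she last left $Q$. Then $i\in U_\tau$, and $\fav_i(p)\succeq_i\fav_i(q^\tau)$ just after $p$ is raised in round $\tau$. Her favorite can get worse only when its alternative is reset, which would put her back in $Q$. So this relation still holds at the end. Summing Lemma~\ref{lem:promise} over the blocks, the final vector $p$ satisfies
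\begin{equation}\label{eq:load}
|\{i\in V:x\succeq_i\fav_i(p)\}|\le 132L^2|x|\qquad\text{for all }x\in\Opt .
\end{equation}

Let $f$ be the returned assignment. Each $S$ has $p_S=1$ or $n_S\ge p_S$, so each agent $i$ finds her outcome at least as good as $\fav_i(p)$. Suppose that all members of a proposal $(T,S)$ $c$-gain. Put $m=|f^{-1}(S)\cup T|$ and $k=\lceil m/c\rceil$. Each $i\in T$ has $(S,k)\succ_i\fav_i(p)\succeq_i(S,p_S)$, so $k>p_S\ge1$. The agents already at $S$ then also prefer $(S,k)$ to their favorite $(S,p_S)$. By~\eqref{eq:load},
\[
m\le132L^2k\le264L^2(k-1)\le c(k-1),
\]
which contradicts $k=\lceil m/c\rceil$.
\qed\end{proof}

\section{Constant Friction Is Not Enough}\label{sec:lower}

We now show that a power of $\log n$ is necessary. In our construction, every occupied fork draws some agents away from their homes and thereby displaces others. The displaced agents are too few to sustain many forks. However, for any small collection of forks, a new one appeals to a very large number of them. The last step rests on the following lemma, in which $\deg$ denotes out-degree and loops count as cycles.

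\begin{lemma}\label{lem:digraph}
If a digraph on $m\ge1$ vertices has no directed cycle of length at most $g$, then $\sum_v 1/(\deg(v)+1)\ge\min\{\tfrac12\ln m,\ \tfrac14g\}$.
\end{lemma}

\begin{proof}
Delete vertices one at a time. When $j$ vertices have been deleted, delete a vertex with at most $j$ remaining out-neighbors, if there is one. Its original out-degree is at most $2j$. If all vertices get deleted, the sum is at least $\sum_{j=0}^{m-1}1/(2j+1)\ge\frac12\ln m$.

Otherwise we are left with a nonempty digraph whose out-degrees satisfy $\deg'(v)>j$, and so $\deg(v)+1\le2(\deg'(v)+1)$. Aharoni et al.~\cite[Theorem~1.3]{abcgz} proved that a digraph whose out-degrees $\deg'(v)$ are all positive has a directed cycle of length at most $2\sum_v1/(\deg'(v)+1)$. Hence $g<4\sum_v1/(\deg(v)+1)$.
\qed\end{proof}

\subsection{The Construction}

Fix an integer $c\ge2$. Put
\[
g=4(c^3+1),\qquad b=2^g,\qquad M=2b^g,
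\]
and choose a prime $d$ with $8b^5M\le d\le16b^5M$.

\subsubsection*{Designs}
By a \emph{tree} we mean a rooted ordered tree of depth at most $g$ in which each node has at most $b$ children and carries a label from $[M]$. A tree has fewer than $M$ nodes, and there are at most $(M+1)^M\le d^M$ trees. The \emph{branches} of a tree are the subtrees rooted at the children of its root.

A \emph{design} $x$ consists of a tree, together with a \emph{shift} $s_x(u)\in\Z_d$ for each branch $u$. We require the branches to be pairwise distinct and the root label to occur nowhere else in the tree. The number of designs is at least $M$ and at most $d^{M+b}\le d^{2M}$. Fix any set $X_0$ of $b/2$ designs.

Let $\bar x$ be the tree of $x$ with its nodes of depth $g$ removed. Draw an arc $x\to y$ if $\bar x$ is a branch of $y$. Along a walk $x_0\to\dots\to x_r$ with $1\le r\le g$, the root label of $x_0$ occurs at depth $r$ in $x_r$, so $x_r\ne x_0$. Thus this digraph has no directed cycle of length at most $g$.

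\subsubsection*{Codes}
There are $d^{2M}$ polynomials of degree less than $2M$ over $\Z_d$, and any two agree at fewer than $2M$ points. Assign distinct such polynomials $P_u$ to the trees, and distinct such polynomials $P'_x$ to the designs. Define
\[
\code(x)=\{(j,P_{\bar x}(j),P'_x(j)):j\in\Z_d\}\subseteq\Z_d^3 .
\]
A design $y$ \emph{suits} a triple $a=(j,\sigma,\sigma')$ if it has a branch $u$ with $P_u(j)=\sigma$. Its \emph{distance} from $a$ is the least value of $(s_y(u)-j)\bmod d$, taken in $\{0,\dots,d-1\}$, over all such branches.

\subsubsection*{Agents}
For each $a\in\Z_d^3$ there is one \emph{seeker}, also called $a$, and there are $c$ \emph{guards}. The alternatives are the designs, a \emph{home} $H_a$ for each $a$, and a private alternative for each seeker. All preferences are threshold preferences.
\begin{itemize}
\item A guard of $a$ first lists the designs $x$ with $a\in\code(x)$, in any order, with threshold $cd+1$. She then lists $H_a$ with threshold $1$.
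\item Seeker $a$ first lists $H_a$ with threshold $2$, except that this entry is omitted if $a\in\code(x)$ for some $x\in X_0$. She then lists the designs that suit $a$, in order of nondecreasing distance, with threshold $c^2d$. Last, she lists her private alternative with threshold $1$.
\end{itemize}
There are $(c+1)d^3$ agents. Since $\log_2d\le g^2+5g+5$ and $36\le g\le4.5c^3$, this number is at most $2^{4g^2}\le2^{81c^6}$. To reach any larger $n$, add agents who list only a private alternative, with threshold $1$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
For every integer $c\ge2$ and every $n\ge2^{81c^6}$ there is a forking problem with $n$ agents, all with threshold preferences, that has no $c$-stable assignment.
\end{theorem}

\begin{proof}
Suppose that $f$ is $c$-stable in the problem above. Every agent lists an alternative with threshold $1$, so by individual rationality every outcome is listed. Let $X_1$ be the set of occupied designs, and put $X=X_0\cup X_1$.

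\smallskip\noindent\emph{Step 1: occupied designs are large.}
Only $cd$ guards list a given design, and each of them needs size $cd+1$. Hence every $x\in X_1$ contains a seeker. It follows that $n_x\ge c^2d$, and that $x$ contains at least $c^2d-cd\ge2d$ seekers.

\smallskip\noindent\emph{Step 2: seeker $a$ is away from $H_a$ exactly when $a\in\code(x)$ for some $x\in X$.}
Let $a\in\code(x)$. If $x\in X_0$, the seeker does not list $H_a$. If $x\in X_1$, a guard of $a$ at $H_a$ would $c$-gain by moving to $x$, since $\lceil(n_x+1)/c\rceil\ge cd+1$. So no guard is at $H_a$, and the seeker cannot reach her threshold there. Conversely, if $a$ lies in no such code, then all $c$ of her guards are at $H_a$. Since $\lceil(c+1)/c\rceil=2$, the seeker would $c$-gain by moving to $H_a$ from anywhere else.

\smallskip\noindent\emph{Step 3: few designs are occupied.}
By Steps 1 and 2, $2d|X_1|\le d(|X_0|+|X_1|)$. Thus $|X_1|\le b/2$ and $b/2\le|X|\le b$. Let $\deg$ denote out-degree in the digraph induced on $X$. Since $\frac12\ln(b/2)\ge g/4$, Lemma~\ref{lem:digraph} gives
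\begin{equation}\label{eq:harmonic}
\sum_{x\in X}\frac1{\deg(x)+1}\ge c^3+1 .
\end{equation}

\smallskip\noindent\emph{Step 4: a new design.}
For $x\in X$, consider the set of shifts $s_z(\bar x)$ with $z\in X$ and $x\to z$. It has at most $\deg(x)$ elements and depends only on $\bar x$. Let $I(\bar x)=\{s-\ell+1,\dots,s\}$ be a longest cyclic interval of $\Z_d$ that avoids this set. Its length satisfies $\ell\ge d/(\deg(x)+1)-1$. Form a design $y$ whose branches are the distinct trees $\bar x$ with $x\in X$. Give its root an unused label, and let $s_y(\bar x)$ be the last point $s$ of $I(\bar x)$.

\smallskip\noindent\emph{Step 5: many seekers prefer the new design.}
Let $\mathcal U$ consist of the trees $\bar x$ and the branches of $x$, for all $x\in X$, so that $|\mathcal U|\le2b^2$. Call $j\in\Z_d$ \emph{clean} if $u\mapsto P_u(j)$ is injective on $\mathcal U$ and $x\mapsto P'_x(j)$ is injective on $X$. At most $3b^4$ pairs of polynomials are involved, so at most $6b^4M$ values of $j$ are not clean.

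Take $x\in X$ and a clean $j\in I(\bar x)$, and consider the seeker $a=(j,P_{\bar x}(j),P'_x(j))$. Different pairs $(x,j)$ give different seekers. By Step 2, she is at her private alternative or at a design $z\in X$ that suits her. In the second case, cleanness implies that $\bar x$ is a branch of $z$ and that the distance of $z$ from $a$ is $(s_z(\bar x)-j)\bmod d$. The design $y$ suits $a$ at distance at most $(s_y(\bar x)-j)\bmod d$. This is strictly smaller, because $j,j+1,\dots,s_y(\bar x)$ all lie in $I(\bar x)$ and $s_z(\bar x)$ does not. In both cases she prefers $(y,c^2d)$ to her outcome.

Let $T$ be the set of these seekers. By~\eqref{eq:harmonic},
\[
|T|\ge\sum_{x\in X}\Bigl(\frac d{\deg(x)+1}-1-6b^4M\Bigr)\ge(c^3+1)d-7b^5M\ge c^3d .
\]
Thus $|T|/c\ge c^2d$, and all members of the proposal $(T,y)$ $c$-gain. This is a contradiction.
\qed\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the necessary friction up to the exponent.

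\begin{corollary}
The least friction at which every forking problem with $n$ agents, and any number of alternatives, has a stable assignment is $\Omega((\log n)^{1/6})$ and $O(\log^2n)$.
\end{corollary}

\section{Stable Lotteries}\label{sec:lottery}

The blocking design in Theorem~\ref{thm:lower} is tailored to the assignment. We now let the community commit to a lottery, and ask that it withstand every proposal made before the draw.

\begin{definition}[$(c,\varepsilon)$-Stability]
A lottery is \emph{$(c,\varepsilon)$-stable} if, for every proposal $(T,S)$, the expected number of members of $T$ who $c$-gain is at most $\varepsilon|T|$.
\end{definition}

In particular, any given proposal benefits all of its members with probability at most $\varepsilon$. The definition covers both founding a community and joining one, by coalitions of every size. A plan with several destinations obeys the same bound, by summing over the destinations. For $\varepsilon<1$, a single assignment that is $(c,\varepsilon)$-stable is $c$-stable, so by Theorem~\ref{thm:lower} constant friction requires randomization.

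We construct the lottery in three steps. We find weights on the options, use them to sample a promise vector, and then draft a few agents to keep the promises. Throughout, $\eta\in(0,1]$ is a parameter and $C=42/\eta$.

\subsection{Weights}

Call an option \emph{attractive} to $i$ if she prefers it to every option of size $1$. Given $\lambda:\Opt\to\mathbb R_{\ge0}$, write $\lambda(R)=\sum_{x\in R}\lambda(x)$ and put
\[
w_i(x)=\begin{cases}
\exp\bigl(-\lambda(\{z:z\succeq_ix\})\bigr)&\text{if $x$ is attractive to $i$,}\\
0&\text{otherwise.}
\end{cases}
\]
For $\delta\ge0$ we have $\delta e^{-(t+\delta)}\le e^{-t}-e^{-(t+\delta)}$. Summing this inequality down the ranking of agent $i$ gives, for every option $y$,
\begin{equation}\label{eq:tel}
\sum_{x\in\Opt}\lambda(x)w_i(x)\le1
\qquad\text{and}\qquad
\sum_{x\prec_iy}\lambda(x)w_i(x)\le w_i(y).
\end{equation}

\begin{lemma}\label{lem:fix}
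There is a $\lambda$ such that $\sum_iw_i(x)\le C|x|$ for every option $x$, with equality whenever $\lambda(x)>0$.
\end{lemma}

\begin{proof}
On the cube $[0,\ln n]^\Opt$, map each coordinate $\lambda(x)$ to the point of $[0,\ln n]$ nearest to $\lambda(x)+\sum_iw_i(x)-C|x|$. The map is continuous, so by Brouwer's theorem it has a fixed point. If $\lambda(x)=\ln n$, then $\sum_iw_i(x)\le1<C|x|$, and the map lowers this coordinate. So all coordinates of the fixed point are less than $\ln n$, and the claim follows.
\qed\end{proof}

We fix such a $\lambda$ for the rest of the section.

\subsection{Sampling the Promises}

\emph{Draw} each option $x$ independently with probability $1-e^{-2\lambda(x)}$, which is at most $2\lambda(x)$. The drawn options may make too many demands on the same agents, so we discard some of them. Fix a linear order $<$ on $\Opt$ in which smaller sizes come first, and put
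\[
\ell_i(x)=\sum_{z<x,\ z\text{ drawn}}w_i(z).
\]
Call $x$ \emph{clear} if $\sum_iw_i(x)\ell_i(x)\le10C|x|$. This depends only on the draws of options before $x$. Call $x$ \emph{accepted} if it is drawn and clear. Let $p_S$ be the largest size of an accepted option at $S$, or $1$ if there is none.

The danger is that a few draws could cause all the options an agent likes to be discarded together. The order $<$ prevents this. An option can interfere only with options at least as large as itself, and so each draw has a bounded effect.

\begin{lemma}\label{lem:hit}
For every $R\subseteq\Opt$, the probability that no option in $R$ is accepted is at most $2e^{-\lambda(R)}$. Conditioned on the draw of any given option $z_0$ with $\lambda(z_0)>0$, it is at most $4e^{-\lambda(R)}$.
\end{lemma}

\begin{proof}
Put $t=\lambda(R)$, and let $R'$ be the random set of clear options in $R$. Consider
\[
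Z=\prod_{x\in R'}e^{2\lambda(x)}\,\mathbf 1[x\text{ is not drawn}].
\]
Reveal the draws in the order $<$. Whether $x\in R'$ is known before the draw of $x$, and its factor has conditional mean at most $1$. Hence $\E Z\le1$, with or without the conditioning on $z_0$. If no option in $R$ is accepted and $\lambda(R')\ge t/2$, then $Z\ge e^t$. By Markov's inequality this has probability at most $e^{-t}$.

It remains to bound the probability that $\lambda(R\setminus R')>t/2$. In that event
\[
Y=\sum_{x\in R}\frac{\lambda(x)}{C|x|}\sum_iw_i(x)\ell_i(x)
\]
exceeds $5t$. We can write $Y=\sum_z\alpha_z\mathbf 1[z\text{ is drawn}]$ with the deterministic coefficients
\[
\alpha_z=\sum_{x\in R,\ x>z}\frac{\lambda(x)}{C|x|}\sum_iw_i(x)w_i(z).
\]
Since $x>z$ implies $|x|\ge|z|$, inequality~\eqref{eq:tel} and Lemma~\ref{lem:fix} give
\begin{align*}
\alpha_z&\le\frac1{C|z|}\sum_iw_i(z)\sum_x\lambda(x)w_i(x)\le1,\\
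\sum_z\lambda(z)\alpha_z&\le\sum_{x\in R}\frac{\lambda(x)}{C|x|}\sum_iw_i(x)\sum_z\lambda(z)w_i(z)\le t .
\end{align*}
Using independence and the bound $e^\alpha-1\le2\alpha$ on $[0,1]$, we obtain
\[
\E e^Y\le\prod_z\bigl(1+4\lambda(z)\alpha_z\bigr)\le e^{4t}.
\]
Thus $\Pr[Y>5t]\le e^{-t}$. Conditioning on the draw of $z_0$ multiplies this bound by at most $e^{\alpha_{z_0}}\le e$. The two totals are $2e^{-t}$ and $(1+e)e^{-t}\le4e^{-t}$.
\qed\end{proof}

Let $N(y)$ be the number of agents $i$ with $y\succ_i\fav_i(p)$. For such an agent, $y$ is attractive and no option in $\{z:z\succeq_iy\}$ is accepted. By Lemma~\ref{lem:hit}, this has probability at most $2w_i(y)$, or at most $4w_i(y)$ under the conditioning. Lemma~\ref{lem:fix} now yields
\begin{equation}\label{eq:N}
\E N(y)\le2C|y|
\qquad\text{and}\qquad
\E[N(y)\mid z_0\text{ is drawn}]\le4C|y| .
\end{equation}

\subsection{Keeping the Promises}

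\begin{lemma}\label{lem:anchor}
Given the draws, we can choose at random, for each $S$ with $p_S\ge2$, a set of $p_S$ agents called the \emph{anchors} of $S$, such that:
\begin{enumerate}
\item the sets are disjoint;
\item agent $i$ is an anchor of $S$ with probability at most $\frac\eta{21}w_i(S,p_S)$;
\item each agent is an anchor with probability at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $S$ with $p_S\ge2$, the option $x=(S,p_S)$ is accepted. Put $\beta_{iS}=\frac\eta{21}w_i(x)$ if $\ell_i(x)\le20$, and $\beta_{iS}=0$ otherwise. Since $x$ is drawn, we have $\lambda(x)>0$ and $\sum_iw_i(x)=Cp_S$. Since $x$ is clear, the agents with $\ell_i(x)>20$ contribute at most half of this sum. Hence
\[
\sum_i\beta_{iS}\ge\frac\eta{21}\cdot\frac{Cp_S}2=p_S .
\]
Now fix an agent $i$. Among the options $(S,p_S)$ with $\beta_{iS}>0$, if there are any, let $x$ be the last in the order $<$. The others are drawn and precede $x$, so
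\[
\sum_S\beta_{iS}\le\frac\eta{21}\bigl(\ell_i(x)+w_i(x)\bigr)\le\eta .
\]
Decrease entries of $\beta$ until $\sum_i\beta_{iS}=p_S$ for each $S$. The nonnegative matrices with these column sums, and with row sums at most $1$, form a polytope whose constraint matrix is totally unimodular. So $\beta$ is a convex combination of $0/1$ matrices in this polytope. Choose one of them with the corresponding probability.
\qed\end{proof}

This completes the lottery. Anchors of $S$ are assigned to $S$, and every other agent $i$ is assigned to the alternative of $\fav_i(p)$. Every occupied alternative $S$ then has $n_S\ge p_S$. So an agent who is not an anchor finds her outcome at least as good as $\fav_i(p)$. An anchor of $S$ finds her outcome at least as good as $(S,p_S)$, which is attractive to her because $w_i(S,p_S)>0$. In particular, the assignment is always individually rational.

We can already bound the expected support for every possible new community.

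\begin{proposition}\label{prop:core}
Every forking problem has a lottery over individually rational assignments in which, for every option $(S,k)$, the expected number of agents who prefer $(S,k)$ to their outcome is at most $88k$.
\end{proposition}

\begin{proof}
Take $\eta=1$, so that $C=42$, and let $y=(S,k)$. An agent $i$ who prefers $y$ to her outcome is counted in $N(y)$, or is an anchor for a drawn option $x\prec_iy$. By Lemma~\ref{lem:anchor} and~\eqref{eq:tel}, the second event has probability at most
\[
\sum_{x\prec_iy}2\lambda(x)\cdot\frac{w_i(x)}{21}\le\frac2{21}w_i(y).
\]
By~\eqref{eq:N} and Lemma~\ref{lem:fix}, the expected number is at most $(2+\frac2{21})\cdot42k=88k$.
\qed\end{proof}

\subsection{Constant Friction}

Agents who join an existing community also benefit from its current members. To handle such proposals, we show that a community is unlikely to be much larger than promised. This gives our main result.

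\begin{theorem}\label{thm:lottery}
For every $\varepsilon\in(0,1)$ there is a constant $c=O(\varepsilon^{-2}\log(2/\varepsilon))$ such that every forking problem, with any number of agents and alternatives, has a $(c,\varepsilon)$-stable lottery over individually rational assignments.
\end{theorem}

\begin{proof}
Use the lottery above with $\eta=\varepsilon/4$, and put
\[
\Lambda=\ln(2/\eta),\qquad K=1+(16\Lambda+12)C/\eta,\qquad c=2K .
\]
Fix a proposal $(T,S)$. Say that $S$ is \emph{crowded} if $n_S>Kp_S$. We first show that this has probability at most $2\eta$.

Suppose that $S$ is crowded, so in particular $p_S<n$. At most $p_S$ of its members are anchors. The others have $\fav_i(p)=(S,p_S)$ and are counted in $N(S,p_S+1)$. Thus
\[
N(S,p_S+1)>(K-1)p_S\ge(K-1)(p_S+1)/2 .
\]
Let $R=\{(S,j):j\ge j_0\}$, where $j_0\in[n]$ is the largest index for which $\lambda(R)\ge\Lambda$, or $j_0=1$ if there is no such index. The options of $R$ other than $(S,j_0)$ have total weight less than $\Lambda$. Hence $\sum_{x\in R}\Pr[x\text{ is drawn}]\le2\Lambda+1$. If $S$ is crowded, one of three events occurs.
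\begin{itemize}
\item We have $p_S=1$, and so $N(S,2)>K-1$. By~\eqref{eq:N} and Markov's inequality, this has probability at most $4C/(K-1)$.
\item We have $2\le p_S<j_0$. Then $\lambda(R)\ge\Lambda$ and no option in $R$ is accepted. By Lemma~\ref{lem:hit}, this has probability at most $2e^{-\Lambda}=\eta$.
\item Some $(S,j)\in R$ with $j<n$ is drawn, and $N(S,j+1)>(K-1)(j+1)/2$. By the conditional bound in~\eqref{eq:N}, Markov's inequality and a union bound, this has probability at most $(2\Lambda+1)\cdot8C/(K-1)$.
\end{itemize}
The three bounds sum to $\eta+(16\Lambda+12)C/(K-1)=2\eta$.

Now suppose that $S$ is not crowded. Put $k=\lceil|f^{-1}(S)\cup T|/c\rceil$ and $k_T=\lceil|T|/K\rceil$, and note that $k_T$ is not random. Since $|f^{-1}(S)\cup T|\le2\max\{Kp_S,|T|\}$, we have $k\le\max\{p_S,k_T\}$. If an agent $i\in T$ is not an anchor and $c$-gains, then
\[
(S,k)\succ_i\fav_i(p)\succeq_i(S,p_S).
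\]
This forces $1\le p_S<k\le k_T$, so she is counted in $N(S,k_T)$. If $k_T=1$ there is no such agent. If $k_T\ge2$, then $k_T\le2|T|/K$, and by~\eqref{eq:N} the expected number of such agents is at most $4C|T|/K\le\eta|T|$.

Altogether, the members of $T$ who $c$-gain fall into three classes. Anchors contribute at most $\eta|T|$ in expectation, the event that $S$ is crowded contributes at most $2\eta|T|$, and the remaining agents contribute at most $\eta|T|$. The total is at most $4\eta|T|=\varepsilon|T|$.
\qed\end{proof}

A polynomial dependence on $1/\varepsilon$ cannot be avoided in Theorem~\ref{thm:lottery}.

\begin{example}
Take $\lfloor c\rfloor+1$ agents, each listing a private alternative with threshold $1$. Let one of them list, before it, an alternative $S$ with threshold $2$. The only individually rational assignment puts every agent at her private alternative. One agent then $c$-gains from the proposal $(V,S)$, so $(c,\varepsilon)$-stability requires $c\ge1/\varepsilon-1$.
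\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}

With many alternatives, a community may have no stable way to divide itself. We have shown that monotonicity alone limits how badly stability can fail. Polylogarithmic friction always restores it, and in the worst case a power of $\log n$ is needed. If the community commits to a lottery, and proposals are made before the draw, the necessary friction is independent of the numbers of agents and alternatives. We have not tried to optimize the constants, which are large.

Several questions remain open:
(1) first, what is the right exponent for single assignments, between $1/6$ and $2$, and how does the answer change when there are only polynomially many alternatives?
(2) second, does constant friction suffice for single assignments if deviating agents may count only themselves toward the size of their destination? The guards in Theorem~\ref{thm:lower} rely on joining existing communities, and Proposition~\ref{prop:core} gives a constant only in expectation.
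(3) third, can a lottery as in Theorem~\ref{thm:lottery} be sampled in polynomial time? Our construction depends on a Brouwer fixed point.
(4) fourth, is there an analogue of these results when agents care about who belongs to their community?

\end{document}
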